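# Multi-Leader-Common-Follower Games without a Potential: Generic Existence of Approximate and Viscosity Solutions in Mixed Strategies

Claude

*Autonomous unpublished manuscript*

We study two-stage games with several leaders and one common follower, with compact strategy sets and arbitrary continuous costs for the leaders. If the leaders are pessimistic, such a game may have no approximate equilibrium, even in mixed strategies. We prove that this failure is exceptional in two settings. For two leaders choosing from intervals and a follower choosing from a compact manifold, it does not occur for a generic *smooth* objective of the follower. For any number of leaders with convex strategy sets of any finite dimension, and Lipschitz constraints for the follower, it does not occur for a generic continuous or little Hölder objective. In both cases one generic set serves for all leaders' costs, the same mixed profiles are approximate equilibria under every tie-breaking rule, and mixed pessimistic viscosity solutions exist. The smooth case follows from an explicit condition on the graph of the follower's ties.

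**Keywords:** Two-stage game, pessimistic behavior, viscosity solution, discontinuous game, approximate equilibrium, genericity.

**2020 Mathematics Subject Classification:** 91A65, 91A10, 49J53, 54E52.

## 1. Introduction

In a Multi-Leader-Common-Follower game, or CF game, $k\ge2$ leaders move simultaneously and one follower then solves an optimization problem that depends on their moves. At a *tie*, where this problem has several solutions, a pessimistic leader expects the one that is worst for her. The leaders thus play a game whose costs are in general neither convex nor continuous. The existence results for such games (see the survey [3]) are mainly of three kinds:

- ▷ results that restore continuity, through a unique response of the follower [9], [10] or through continuous beliefs about it [19];
- ▷ results that reduce the game to an optimization problem by means of a potential [13];
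- ▷ the results of Lignola and Morgan [15], who regularize the response of the follower as in [14] and introduce approximate and *viscosity* solutions for weighted potential CF games.

Our question is what remains true when nothing but continuity is assumed about the leaders' costs. Pure equilibria may then fail to exist [17]. Randomization is not a complete remedy: Sion and Wolfe [21] found a piecewise constant game on the unit square with no mixed $\eta$-equilibrium for small $\eta$.

The theory of discontinuous games provides equilibria under conditions on the payoffs [7], [18], for a tie-breaking rule produced together with the equilibrium [20], or in finitely additive strategies [12]. The work closest to ours is that of Bich and Laraki [4]. They obtain approximate equilibria for several classes of games, including two-player games with discontinuities on the diagonal and suitable payoffs there.

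With one leader, ties are known to be generically harmless [11], [22]. With two leaders, a generic smooth follower is still indifferent along whole curves, and the leaders may want to move right up to them. Equilibria of fine discretizations can then be misleading [1]. A particular modification of the Sion–Wolfe game does have equilibria [5], but we know of no earlier generic existence theorem for several leaders with unrestricted costs.

Roughly, we say that a follower has the *equilibrium property* if, for all continuous leaders' costs and every $\eta>0$, some mixed profile is an $\eta$-equilibrium however the ties are broken. Section 2 makes this precise and shows that it yields viscosity solutions. We then prove three results.

- ▷ **Theorem 3.3.** Let two leaders choose from $[0,1]$, and join two strategies by an edge when they produce a tie. Under nondegeneracy conditions on ties and cycles, the follower has the equilibrium property if each component of this graph contains at most one *defect*: an endpoint, a singular tie or a cycle.
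- ▷ **Theorem 4.1.** For two such leaders, and a follower choosing from a compact smooth manifold with or without boundary, the equilibrium property is generic in $C^r$ for every $r\le\infty$. It also holds almost surely after an arbitrarily small random analytic perturbation of any smooth objective.
- ▷ **Theorem 4.3.** For any number of leaders with compact convex strategy sets, and Lipschitz constraints for the follower, the property is generic among continuous objectives and in every little Hölder space of exponent less than one.

When the follower has finitely many actions, Theorem 4.1 is a statement about piecewise continuous games on the square. It shows that the Sion–Wolfe phenomenon requires a non-generic arrangement of the discontinuity curves, whatever the payoffs on the pieces.

The main idea is to repair an equilibrium of a discretized game. In each gap between one leader's grid points, we slide the opponent's atoms so that a deviation meets all upward jumps of its cost before any downward jump. The displacement is propagated along the graph of ties, so that the other incentives are preserved. This is possible on a tree, and we show that one defect can also be absorbed.

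All our solutions are in mixed strategies, and the equilibria are approximate; Remark 2.5 shows that both relaxations are needed. We do not settle the *smooth* case for three or more leaders or for multidimensional strategies. There we prove only Theorem 4.3.

## 2. Setting, preliminaries and basic results

Let $k\ge2$. For $i=1,\dots,k$, let $H_i\subset\mathbb R^{m_i}$ be a compact convex set with more than one point, and put $H=\prod_iH_i$. Let $Y\subset\mathbb R^d$ be compact. Let $K:H\rightrightarrows Y$ have nonempty compact values and be continuous for the Hausdorff distance. The follower's objective $F$ and the leaders' costs $L_1,\dots,L_k$ are continuous real functions on $H\times Y$, and all players minimize.

For $\varepsilon\ge0$, put
$$\mathcal M^\varepsilon(x)=\Big\{y\in K(x):F(x,y)\le\min_{K(x)}F(x,\cdot)+\varepsilon\Big\},$$
$$P_i^\varepsilon(x)=\max_{y\in\mathcal M^\varepsilon(x)}L_i(x,y),\qquad O_i^\varepsilon(x)=\min_{y\in\mathcal M^\varepsilon(x)}L_i(x,y).$$
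These are the regularized pessimistic and optimistic costs. We omit the superscript when $\varepsilon=0$.

A *profile* $\mu=(\mu_1,\dots,\mu_k)$ consists of Borel probability measures on the sets $H_i$. Profiles form a compact metrizable space under weak convergence. A bounded Borel cost $Q_i$ is extended to profiles by integration against the product measure. The profile $\mu$ is an *$\eta$-equilibrium* of $(Q_1,\dots,Q_k)$ if $Q_i(\mu)\le\inf_{x_i}Q_i(x_i,\mu_{-i})+\eta$ for every $i$.

**Definition 2.1.** A profile $\bar\mu$ is a *mixed pessimistic viscosity solution* if, for every sequence $\varepsilon_n\downarrow0$, there are profiles $\mu_n$ such that:

$(V_1)$ $\mu_n\to\bar\mu$;

$(V_2)$ $P_i^{\varepsilon_n}(\mu_n)-\inf_{x_i\in H_i}P_i(x_i,\mu_{n,-i})\to0$ for every $i$.

Since $P_i\le P_i^{\varepsilon_n}$, condition $(V_2)$ makes $\mu_n$ an approximate equilibrium, with vanishing error, of both the regularized and the original pessimistic game.

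In a weighted potential game, Dirac masses at the viscosity solutions of [15, Definition 3.12] satisfy this definition. Indeed, their definition applies to every subsequence of $(\varepsilon_n)$, so the minimizers of the regularized potential can be chosen to converge. The difference in $(V_2)$ is then bounded by a multiple of the gap between the regularized and the original optimal values.

Without a potential, solutions may fail to exist.

**Example 2.2.** Let $H_1=H_2=[0,1]$, $K\equiv Y=\{e_1,e_2,2e_1,2e_2\}\subset\mathbb R^2$ and $F(x,y)=\langle x,y\rangle$. Let $L_i$ equal $0$ at $y=e_i$, $2$ at $y=2e_i$, and $1$ otherwise. For $j\neq i$, the cost $P_i$ equals $2$ if $x_i=0$, equals $0$ if $0<x_i<x_j$, and equals $1$ otherwise.

Hence $\inf_{x_i}P_i(x_i,\mu_j)=\mu_j(\{0\})\le1$. In an $\eta$-equilibrium this forces $\mu_i(\{0\})\le\eta$ for both leaders, and so $P_i(\mu)\le2\eta$. But $P_1+P_2\ge1$ everywhere, so $\eta\ge1/4$. In particular, there is no viscosity solution. □

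We shall prove more than the existence of approximate pessimistic equilibria. Define
$$R^\varepsilon(\mu)=\max_i\Big[P_i^\varepsilon(\mu)-\min_{x_i\in H_i}O_i^\varepsilon(x_i,\mu_{-i})\Big],\qquad R=R^0.$$
This is the largest regret of a leader who is pessimistic about her current strategy and optimistic about her deviations.

**Definition 2.3.** The follower has the *equilibrium property* if $\inf_\mu R(\mu)=0$ for all continuous $L_1,\dots,L_k$. For fixed $K$, we denote by $\mathcal E\subset C(H\times Y)$ the set of objectives $F$ with this property.

We use the following form of the portmanteau theorem. If $w$ is bounded and jointly upper semicontinuous, $z_n\to z$, and finite positive measures $\lambda_n$ on a compact metric space converge weakly to $\lambda$, then
$$\limsup_n\int w(z_n,\cdot)\,d\lambda_n\le\int w(z,\cdot)\,d\lambda.\tag{1}$$
The map $(x,F,\varepsilon)\mapsto\mathcal M^\varepsilon(x)$ has closed graph. So $P_i^\varepsilon(x)$ is upper semicontinuous and $O_i^\varepsilon(x)$ is lower semicontinuous in these variables. By (1) and compactness, $R^\varepsilon(\mu)$ is upper semicontinuous in $(\mu,F,\varepsilon)$.

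**Proposition 2.4.**

(1) *If $R(\mu)\le\eta$, then $\mu$ is an $\eta$-equilibrium of every game with Borel costs $Q_i$ satisfying $O_i\le Q_i\le P_i$.*

(2) *If $\inf_\mu R(\mu)=0$, then a mixed pessimistic viscosity solution exists.*

(3) *The sets $\mathcal U(L,\eta)=\{F:\inf_\mu R(\mu)<\eta\}$ are open in $C(H\times Y)$. The set $\mathcal E$ is the intersection of countably many of them, with Lipschitz costs $L=(L_1,\dots,L_k)$.*

**Proof.** Point (1) is immediate.

For (2), choose profiles $\sigma_j$ with $R(\sigma_j)<1/j$ that converge to some $\bar\mu$. By upper semicontinuity there are $\delta_j>0$ such that $R^\varepsilon(\sigma_j)<1/j$ for $\varepsilon\le\delta_j$. Given $\varepsilon_n\downarrow0$, let $j(n)\to\infty$ so slowly that eventually $\varepsilon_n\le\delta_{j(n)}$. Then $\mu_n=\sigma_{j(n)}$ satisfies $(V_1)$ and $(V_2)$.

In (3), openness follows from upper semicontinuity. A uniform change of size $\delta$ in $L$ changes $R$ by at most $2\delta$. So it suffices to take $\eta=1/n$ and $L$ in a countable dense family of Lipschitz costs. □

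Point (1) covers pessimistic leaders, optimistic leaders and every Borel tie-breaking rule, possibly randomized.

**Remark 2.5.** Mixed strategies are needed for every follower, as the costs $L_1=-L_2=(x_1-x_2)^2$ on the unit square show.

Exact equilibria can be absent for an open set of followers. Take $K\equiv Y=\{0,1\}$, $L_1=x_1+y$, $L_2=x_2$, and any $F$ uniformly close to $y(x_1-\frac12)$. Leader 2 must play $0$. Leader 1 then seeks the least point of the relatively open set $\{x_1:F(x_1,0,1)>F(x_1,0,0)\}$. Its infimum is close to $\frac12$ and is not attained. □

## 3. Regular followers and approximate equilibria for two leaders

In this section $k=2$ and $H_1=H_2=[0,1]$. A *tie* is a point $e\in H$ at which $\mathcal M(e)$ is not a singleton. We first assume that ties have the following local description.

$(R_1)$ At each tie $e$, the set $\mathcal M(e)$ has $\ell\in\{2,3\}$ elements. There are $C^1$ functions $f_1,\dots,f_\ell$ defined near $e$ in $\mathbb R^2$, and continuous maps $y_1,\dots,y_\ell$ defined near $e$ in $H$, such that, for $x\in H$ near $e$,
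$$\mathcal M(x)=\{y_j(x):j\in I_e(x)\},\qquad I_e(x)=\operatorname*{argmin}_jf_j(x).$$
The gradients $\nabla(f_j-f_1)(e)$, $j>1$, are linearly independent.

A tie is *simple* if $\ell=2$ and neither partial derivative of $f_1-f_2$ vanishes at it. Otherwise it is *singular*. A singular tie is *tangential* if $\ell=2$ and *triple* if $\ell=3$.

The *tie graph* $\Gamma$ has as vertex set the disjoint union $V=H_1\sqcup H_2$, and its edges are the ties. For $a,b$ in different copies of $[0,1]$, we write $ab$ or $(a,b)$ for the corresponding point of $H$, whatever their order.

Near a simple tie $ab$, the curve $\{f_1=f_2\}$ is the graph of a local $C^1$ diffeomorphism $h_{ab}$ taking $a$ to $b$. Composing these maps along a cycle of simple ties gives a *return map* $h$ that fixes the initial vertex. The *multiplier* of the cycle is the derivative of $h$ at that vertex.

A *defect* is one of the four endpoints of $V$, a singular tie, or a cycle of $\Gamma$.

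**Definition 3.1.** The follower is *regular* if $(R_1)$ holds and:

$(R_2)$ every tie has a neighborhood in which all other ties are simple, and at a triple tie no partial derivative of any $f_j-f_l$, $j\ne l$, vanishes;

$(R_3)$ no cycle of simple ties has multiplier $\pm1$;

$(R_4)$ every connected component of $\Gamma$ contains at most one defect.

These conditions do not involve the leaders' costs.

**Example 3.2.** Let $K\equiv Y=\{0,1\}$.

(a) The objective $F=y(x_2-x_1)(x_2-x_1-\frac12)$ satisfies $(R_1)$–$(R_3)$ but not $(R_4)$. With $L_1=-L_2=2y-1$ and ties broken by a fair coin, it gives the game of Sion and Wolfe [21]. Hence $(R_4)$ cannot be dropped from Theorem 3.3.

(b) Put $u=x_1-\frac12$ and $v=x_2-\frac12$. For $0<r<\frac12$ and $0<\theta<\pi$, let
$$F=y\,(u^2+v^2-2uv\cos\theta-r^2\sin^2\theta).$$
The ties form the ellipse $(u,v)=(r\cos t,r\cos(t-\theta))$. The tie $t$ shares a vertex with the ties $-t$ and $2\theta-t$. The tangential ties are $t=0,\pi,\theta,\theta+\pi$.

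If $\theta/\pi$ is irrational, these four ties lie in different components and there is no cycle, so the follower is regular. If $\theta/\pi$ is rational, there are cycles with multiplier $1$. Thus components may be infinite, and regularity is not an open condition. □

**Theorem 3.3.** *Let $k=2$ and $H_1=H_2=[0,1]$. A regular follower has the equilibrium property. More precisely, for all continuous $L_1,L_2$, there are finitely supported profiles with arbitrarily small regret $R$. In particular, the CF game has a mixed pessimistic viscosity solution.*

The proof occupies the rest of this section. We assume that the follower is regular, normalize $0\le L_i\le1$, and fix $\eta>0$.

Call a tie *large* if $P_i-O_i\ge\eta$ there for some $i$. The large ties form a compact set, because $P_i-O_i$ is upper semicontinuous. We say that $X\subset V$ *contains* a tie or a cycle if it contains all its vertices.

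**Lemma 3.4.**

(1) *Each component of $\Gamma$ is countable, and there are only countably many defects.*

(2) *There are finitely many large singular ties. There is $D\ge1$ such that each vertex belongs to at most $D$ large ties.*

(3) *If a closed set $X\subset V$ contains no large singular tie, then for each $m$ it contains only finitely many cycles made of $m$ large ties.*

**Proof.** By $(R_1)$ and $(R_2)$, each tie has a neighborhood in which every horizontal or vertical line carries at most three ties. For a tangential tie, which is interior by $(R_4)$, this follows from Rolle's theorem. Compactness now gives (2). It also follows that each vertex has countably many neighbors, and $(R_2)$ shows that the singular ties are countable.

By $(R_4)$, all ties of a cycle are simple. A closed walk sufficiently close to a $p$-fold traversal of a cycle must coincide with that traversal. Indeed, its initial vertex is a fixed point of $h^p$, and the fixed point given by the cycle is isolated by $(R_3)$. Thus the cycles of a given length form a discrete set, and (1) follows.

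If (3) failed, distinct cycles would converge to a closed walk along large ties of $X$, all of which are simple. This walk never immediately retraces an edge, even when read cyclically, since a vertex belongs to at most one tie near a given simple tie. By $(R_4)$ it is therefore a traversal of a cycle, possibly repeated. This contradicts the preceding paragraph. □

Put $N=2D^2/\eta$. We regard a profile as a measure on $V$ with mass one on each copy of $[0,1]$. For a closed set $X\subset V$ and a profile $\mu$ carried by $X$, let
$$R_X(\mu)=\max_i\Big[P_i(\mu)-\min_{u\in X\cap H_i}O_i(u,\mu_{-i})\Big].$$
This function is upper semicontinuous in $\mu$. Let $\rho(X)$ be its infimum over finitely supported profiles carried by $X$. We shall prove that $\rho(V)\le12\eta$.

Call $X$ *admissible* if:

- it is a finite union of disjoint nondegenerate compact intervals and contains the endpoints of $V$;
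- its other endpoints lie in pairwise distinct components of $\Gamma$ without defects.

**Localization.** Let $X$ be admissible, and let closed sets $X_n\subset X$ converge to $X$ in the Hausdorff distance. Let $\mu_n$ be finitely supported profiles carried by $X_n$ and converging to $\mu$.

Call $a\in X$ *heavy* if $\mu(\{a\})\ge\eta/D$. Let $G$ be the graph formed by the large ties contained in $X$ that have at least one heavy end. There are at most $2D/\eta$ heavy vertices, so $G$ has at most $N$ edges.

Fix small disjoint open intervals $U_a$ around the vertices $a$ of $G$. For each edge $ab$, we require that the description $(R_1)$ hold on $U_a\times U_b$, and that the partial derivatives of the $f_j-f_l$ which are nonzero at $ab$ keep their signs there.

Choose $r_n\to0$ so slowly that the restriction $\mu_n^a$ of $\mu_n$ to $[a-r_n,a+r_n]$ converges to $\mu(\{a\})\delta_a$, for every vertex $a$ of $G$. If $a\in H_i$ and $e=ab$ is an edge of $G$, put
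$$c_{ab}(u,v)=\min_{j\in I_e(u,v)}L_i(e,y_j(e)).$$
The *local cost* at $a$ is
$$\varphi_a(u;\mu_n)=\sum_{b:\,ab\in G}\int c_{ab}(u,v)\,d\mu_n^b(v).$$

A *rearrangement* consists of maps $T_n^a:\operatorname{supp}\mu_n^a\to X$, defined for large $n$, whose values tend uniformly to $a$ and which satisfy the two conditions below. We write $\nu_n^a$ for the image of $\mu_n^a$, and $\varphi_a(\cdot\,;\nu_n)$ for the local cost computed from these images.

$(A_1)$ $I_{ab}(T_n^au,T_n^bv)=I_{ab}(u,v)$ for every edge $ab$ of $G$ and all atoms $u$ of $\mu_n^a$ and $v$ of $\mu_n^b$.

$(A_2)$ Whenever $u_n\in X$ tends to a vertex $a$ of $G$, there are $u_n'\in X_n$ tending to $a$ such that $\varphi_a(u_n';\mu_n)\le\varphi_a(u_n;\nu_n)$ for large $n$.

**Lemma 3.5.** *If a rearrangement exists, then $\rho(X)\le\limsup_nR_{X_n}(\mu_n)+4\eta$.*

**Proof.** Let $\nu_n$ be obtained from $\mu_n$ by replacing each $\mu_n^a$ with $\nu_n^a$. Then $\nu_n$ is finitely supported, is carried by $X$, and converges to $\mu$. Fix a leader $i$.

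We first compare her costs. Subtract from $\mu_{n,1}\otimes\mu_{n,2}$ the terms $\mu_n^a\otimes\mu_n^b$ with $ab\in G$, and do the same for $\nu_n$. By $(A_1)$ and the continuity of $L_i$ and of the $y_j$, the integrals of $P_i$ against corresponding subtracted terms differ by $o(1)$.

Both remainders are positive and converge to the restriction $\pi$ of $\mu_1\otimes\mu_2$ to the complement of the edges of $G$. A large tie of $X$ outside $G$ has no heavy end. So the large ties have $\pi$-measure at most $D\cdot\eta/D=\eta$. Applying (1) to $P_i$ and to $-O_i$, we get
$$\limsup_n\,[P_i(\nu_n)-P_i(\mu_n)]\le\int(P_i-O_i)\,d\pi\le2\eta.\tag{2}$$

Next let $u_n$ minimize $O_i(\cdot,\nu_{n,-i})$ over $X\cap H_i$, and consider a subsequence along which $u_n\to a$. If $a$ is a vertex of $G$, take $u_n'$ from $(A_2)$. Otherwise take any $u_n'\in X_n$ tending to $a$.

Let $B$ be the set of neighbors of $a$ in $G$, which is empty in the second case. Up to $o(1)$, the measures $\mu_n^b$ with $b\in B$ contribute no more to $O_i(u_n',\mu_{n,-i})$ than the $\nu_n^b$ contribute to $O_i(u_n,\nu_{n,-i})$. The remaining parts of the opponent's two measures converge to the restriction of $\mu_{-i}$ to the complement of $B$. At most $D$ points of $X\setminus B$ form a large tie with $a$, and none of them is heavy. Hence, by (1),
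$$\limsup_n\,[O_i(u_n',\mu_{n,-i})-O_i(u_n,\nu_{n,-i})]\le\int_{v\notin B}(P_i-O_i)(a,v)\,d\mu_{-i}(v)\le2\eta.\tag{3}$$
Adding (2) and (3) gives $\limsup_nR_X(\nu_n)\le\limsup_nR_{X_n}(\mu_n)+4\eta$. □

Our rearrangements rest on the following observation.

**Lemma 3.6.** *Let $p<p'<q'<q$. Let $\psi:[p,q]\to\mathbb R$ be constant on $[p,p']$ and on $[q',q]$, and attain its minimum at $p$ or $q$. Let $\psi^+$ be nondecreasing and constant on $[p',q]$, and let $\psi^-$ be nonincreasing and constant on $[p,q']$. Then $\psi+\psi^++\psi^-$ attains its minimum over $[p,q]$ at $p$ or $q$.*

**Proof.** The sum is nondecreasing on $[p,p']$ and nonincreasing on $[q',q]$. On $[p',q']$ it differs from $\psi$ by a constant, so its minimum there is attained at $p'$ or $q'$. □

The contribution of a simple tie $ab$ to $\varphi_a$ is a monotone step function. Its jumps can occur only at the points $h_{ba}(v)$, where $v$ is an atom near $b$, and their direction does not depend on $v$. To apply Lemma 3.6 in a gap, we shall push upward jumps towards its left end and downward jumps towards its right end.

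**Proposition 3.7.** *If an admissible set $X$ contains no large singular tie and no cycle made of at most $N$ large ties, then $\rho(X)\le4\eta$.*

**Proof.** Since components are countable, we can choose finite sets $X_n\subset X$ converging to $X$, containing the endpoints of $X$, and having no two points in the same component of $\Gamma$. They contain no tie. Nash's theorem [16] therefore gives profiles $\mu_n$ with $R_{X_n}(\mu_n)=0$. Pass to a convergent subsequence.

The graph $G$ is a forest of simple ties, and we construct a rearrangement on each of its trees separately. A tree contains at most one endpoint of $X$. Take it as the root if there is one, and otherwise take any vertex.

Using the maps $h_{ab}$, transport a coordinate $t$ centered at the root to a neighborhood of every vertex of the tree. For each edge, $I_{ab}(u,v)$ then depends only on the sign of $t(u)-t(v)$. We work in these coordinates.

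Choose $s=s_n\to0$ so that:

- all atoms of the measures $\mu_n^a$ lie in $(-s,s)$;
- on each side of each vertex on which $X$ extends, $X_n$ has a point with $s<|t|<2s$.

Let $S_a\subset(-2s,2s)$ be the set of points of $X_n$ near $a$ with $|t|<2s$. For adjacent vertices, $S_a\cap S_b=\emptyset$.

We define increasing homeomorphisms $g_a$ of $(-2s,2s)$, starting with the identity at the root, so that
$$g_b=g_a\ \text{ on }S_a\quad\text{whenever }b\text{ is a child of }a.\tag{4}$$
We then take $T_n^a=g_a$.

Suppose $g_a$ is defined, and let $J$ be the interval between two consecutive points of $g_a(S_a)$. Let $\psi$ be the contribution of the parent of $a$ to $\varphi_a(\cdot\,;\nu_n)$, or zero if $a$ is the root. This function is already determined and is monotone. By (4) and disjointness, it is constant near the ends of $J$.

For each child $b$, put $g_b=\kappa_b\circ g_a$, where $\kappa_b$ is an increasing homeomorphism fixing $g_a(S_a)$ pointwise. If the contribution of $ab$ is nondecreasing, let $\kappa_b$ move the points of $g_a(S_b)$ in each $J$ close to the left end of $J$. Otherwise let it move them close to the right end. By Lemma 3.6, if they are close enough, $\varphi_a(\cdot\,;\nu_n)$ attains its minimum over each $\bar J$ at an end.

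The moved atoms stay in $X$, since the atoms at the root do not move and the other vertices are interior to $X$. By (4), the order between points of $S_a$ and $S_b$ is preserved for adjacent $a,b$. This gives $(A_1)$, and also
$$\varphi_a(g_au;\nu_n)=\varphi_a(u;\mu_n)\qquad(u\in S_a).$$

Finally, on a side where $X$ extends, no atom of a neighbor lies beyond the extreme point of $g_a(S_a)$. So the local cost is constant from that point on. It follows that $\varphi_a(u;\nu_n)\ge\min_{S_a}\varphi_a(\cdot\,;\mu_n)$ for all $u\in X$ in a fixed neighborhood of $a$. This gives $(A_2)$, and Lemma 3.5 applies. □

We now show that defects can be cut out and then restored.

**Proposition 3.8.** *Let $X$ be admissible, and let $\mathcal D$ be a finite set of singular ties and cycles contained in $X$. There are admissible sets $X_n\subset X$, containing no member of $\mathcal D$, such that*
$$\rho(X)\le\limsup_n\rho(X_n)+4\eta.$$

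**Proof.** *Step 1: the gaps.* To each member of $\mathcal D$ we assign one of its vertices $a$, called its root, and a family of small open intervals $J=(p,q)$ containing $a$, called *good*.

For a cycle, take any vertex $a$. By $(R_3)$ we can orient the cycle so that $|h'(a)|<1$. Call $J$ good if $h(\bar J)\subset J$.

For a tangential tie, let $a$ be the end for which the partial derivative of $f_1-f_2$ is nonzero. Every small $J$ is good.

For a triple tie $ab$, take $a\in H_1$ and use coordinates $(u,v)$ centered at the tie. The local diffeomorphism $(f_2-f_1,f_3-f_1)$ maps the tie set onto three rays whose directions sum to zero. So the tie set consists of three $C^1$ arcs whose initial directions positively span the plane. By $(R_2)$, none of these directions is parallel to an axis.

After reflecting the coordinates if necessary, the arcs are
$$u=\gamma_0(v)\quad(v\le0),\qquad u=\gamma_1(v)\ \text{ and }\ u=\gamma_2(v)\quad(v\ge0).$$
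Here $\gamma_0$ and $\gamma_2$ are strictly increasing, all three functions vanish at $0$, and $\gamma_1(v)<\gamma_2(v)$ for $v>0$. Label the responses so that, as $u$ increases, the optimal one changes as $1\to3$ when $v<0$, and as $1\to2\to3$ when $v>0$.

Put $v_-=\gamma_0^{-1}(p)$ and $v_+=\gamma_2^{-1}(q)$. Call $J$ good if $\gamma_1>p$ on $[0,v_+]$. For given $p<0$, this holds when $q>0$ is small enough.

In every case there are arbitrarily small good intervals, and goodness is an open condition on $(p,q)$. Roots are interior to $X$. By Lemma 3.4(1), we can remove from $X$ a good interval around each root, with lengths tending to zero, so that the resulting sets $X_n$ are admissible.

Choose finitely supported $\mu_n$ with $R_{X_n}(\mu_n)<\rho(X_n)+1/n$. By upper semicontinuity and countability, a small displacement of the atoms ensures that none is tied with an end of a removed interval. Pass to a convergent subsequence. By Lemma 3.5, it remains to construct a rearrangement.

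*Step 2: reduction to one gap.* On a component of $G$ without a root we move nothing, since $X_n$ and $X$ eventually coincide near its vertices.

Let $C$ be a component of $G$ containing a root $a$, and let $J=(p,q)$ be the interval removed around $a$. By $(R_4)$ and admissibility, $C$ contains no other root and no endpoint of $X$. It contains no singular tie or cycle except possibly the defect rooted at $a$. We may assume that $U_b\subset X_n$ for the vertices $b\ne a$ of $C$, and that $U_a\cap X_n=U_a\setminus J$.

We shall take $T_n^b=g_b$, where $g_b$ is an increasing homeomorphism of $U_b$ equal to the identity outside an interval shrinking to $b$. We take $g_a$ to be the identity. For every edge $bc$ of $C$, we require
$$I_{bc}(g_bu,g_cv)=I_{bc}(u,v)\qquad(u\in U_b\cap X_n,\ v\in U_c\cap X_n).\tag{5}$$
This gives $(A_1)$, and $\varphi_b(g_bu;\nu_n)=\varphi_b(u;\mu_n)$ for $u\in U_b\cap X_n$. Consequently $(A_2)$ follows if, in addition,
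$$\varphi_a(\cdot\,;\nu_n)\text{ attains its minimum over }\bar J\text{ at }p\text{ or }q.\tag{6}$$

Across a simple tie $bc$, a map $g_b$ can be *transported* to $g_c=h_{bc}\circ g_b\circ h_{bc}^{-1}$, extended by the identity. Then (5) holds on $bc$.

If $C$ contains the defect, we distinguish one edge at $a$: the singular tie, or the last edge of the oriented cycle. Let $\psi$ be its contribution to $\varphi_a(\cdot\,;\nu_n)$. If $C$ does not contain the defect, put $\psi=0$.

After the distinguished edge is deleted, every remaining edge $ab$ is simple and leads to its own tree of simple ties. For each such edge, choose an increasing homeomorphism $g$ equal to the identity outside $J$. Transport it to $b$, and then throughout that tree. Condition (5) holds on all these edges. In particular it holds on $ab$, because $g$ and $g_a$ agree on $U_a\cap X_n$.

The jumps contributed by $ab$ inside $J$ are moved by $g$. They can thus be put as close as we wish to either end of $J$, independently for the different edges. By Lemma 3.6, it remains to check three things:

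- (5) holds on the distinguished edge and on any tree not yet treated;
- $\psi$ attains its minimum over $\bar J$ at an end;
- $\psi$ is constant near the ends, on intervals that do not depend on the maps $g$.

*Step 3: a tangential tie $ab$.* Move nothing at $b$ or beyond it. Since $f_1-f_2$ is strictly monotone in the variable of $a$, the function $\psi$ is monotone. It is constant near $p$ and $q$, which are tied with no atom.

*Step 4: a cycle $a,b,\dots,c,a$.* The distinguished edge is $ca$, and $g_c$ comes from the map $g$ chosen for $ab$. The map $g_c$ moves points only within an interval whose image under $h_{ca}$ is $h(J)\subset J$. Hence (5) holds on $ca$.

The function $\psi$ is monotone. Its jumps in $\bar J$ either belong to $h(\bar J)$ or come from the finitely many atoms outside that interval. So they stay in a compact subset of $J$ that does not depend on $g$.

*Step 5: a triple tie $e=ab$.* By goodness, every tie near $e$ with $v_-<v<v_+$ has $u\in J$. Thus $I_e(u,\cdot)$ is constant on $(v_-,v_+)$ for each $u\in U_a\setminus J$. Any $g_b$ equal to the identity outside $(v_-,v_+)$ therefore satisfies (5) on $ab$. We transport it to the tree beyond $b$.

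To choose $g_b$, put $w_j=L_1(e,y_j(e))$. Atoms with $v<v_-$ produce no jump in $\bar J$. An atom with $v>v_+$ produces at most one, which lies in $J$ and goes from $w_1$ to $w_2$. There is no atom at $v_\pm$.

- If $w_2<w_1$, move all atoms of $(v_-,v_+)$ close to $v_-$. Their jumps go from $w_1$ to $w_3$ and lie close to $p$, before all the other jumps. Then $\psi$ is first monotone and afterwards nonincreasing.
- If $w_2\ge w_1$, move them close to $v_+$. Since $\gamma_1(v_+)<\gamma_2(v_+)=q$, all jumps from $w_1$ to $w_2$ then precede all jumps from $w_2$ to $w_3$. So $\psi$ is first nondecreasing and afterwards monotone.

In both cases $\psi$ attains its minimum at an end of $J$ and is constant near the ends. It does not depend on the maps $g$.

Thus (5) and (6) can be achieved in every case, and the rearrangement exists. □

**Proof of Theorem 3.3.** Let $X$ be an admissible set containing no large singular tie. By Lemma 3.4(3), it contains finitely many cycles made of at most $N$ large ties. Apply Proposition 3.8 to these cycles, and Proposition 3.7 to the resulting sets $X_n$. This gives $\rho(X)\le8\eta$.

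Now apply Proposition 3.8 to $V$ and its finitely many large singular ties. We obtain $\rho(V)\le12\eta$. Since $R_V=R$ and $\eta$ is arbitrary, the follower has the equilibrium property. The last assertion follows from Proposition 2.4(2). □

## 4. Generic existence of approximate and viscosity solutions

We first show that a generic smooth follower is regular. For $\delta>0$, consider the random entire function
$$\Phi(z)=\sum_{\beta\in\mathbb N^{2+d}}\xi_\beta z^\beta,\qquad z=(x,y),$$
where the $\xi_\beta$ are independent and uniformly distributed on $[-\delta/\beta!,\delta/\beta!]$. The function $\Phi$ and all its partial derivatives are bounded by $\delta\exp(\|z\|_1)$.

**Theorem 4.1.** *Let $k=2$, $H_1=H_2=[0,1]$ and $K\equiv Y$, where $Y\subset\mathbb R^d$ is a compact $C^\infty$ submanifold with or without boundary, such as a finite set, an interval or a ball.*

(1) *For every $F\in C^\infty(\mathbb R^{2+d})$ and every $\delta>0$, the follower with objective $F+\Phi$ is almost surely regular.*

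(2) *For every $r\in\{0,1,\dots,\infty\}$, the objectives with the equilibrium property form a dense $G_\delta$ subset of $C^r(H\times Y)$.*

*For each of these objectives and all continuous $L_1,L_2$, the CF game has mixed pessimistic $\eta$-equilibria for every $\eta>0$, and a mixed pessimistic viscosity solution.*

**Proof.** Smooth functions are dense in $C^r$. So point (2) and the last assertion follow from (1), Theorem 3.3 and Proposition 2.4. To prove (1), write $\tilde F=F+\Phi$. We use the following elementary form of multijet transversality (compare [8]).

(T) *Let finitely many distinct points of $\mathbb R^2\times Y$ depend smoothly on $p$ unknowns. Impose on the 3-jets of $\tilde F$ at these points $q>p$ smooth equations, of rank $q$ with respect to the jets. Then almost surely the system has no solution.*

Indeed, polynomials of a sufficiently large degree $m$ realize arbitrary 3-jets at the given number of distinct points. Fix the coefficients of $\Phi$ of degree greater than $m$. The solutions, viewed in the space of unknowns and remaining coefficients, form a manifold of dimension less than the number of these coefficients. Its projection to the coefficients is Lebesgue-null, and Fubini's theorem gives (T).

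We apply (T) to countably many systems, using charts and splitting conditions on matrices according to rank.

*Minimizers.* A minimizer $y$ of $\tilde F(e,\cdot)$ lies in the interior of the manifold $Y$ or in its boundary. Call this stratum $S$. Criticality on $S$ imposes $\dim S$ equations, which balance the $\dim S$ unknowns describing $y$. We omit both from all counts. There are three cases.

- (a) The Hessian on $S$ is positive definite and, if $S=\partial Y$, the inward derivative is positive.
- (b) $S=\partial Y$, the inward derivative vanishes, and the Hessian on $Y$ is positive definite. This imposes one further equation.
- (c) Neither (a) nor (b) holds. This imposes at least two further equations.

To verify the count in (c), suppose first that the Hessian on $S$ is singular. Corank at least two has codimension at least three. If the corank is one, minimality forces the cubic term to vanish on the kernel, which gives codimension two. If the Hessian on $S$ is nonsingular, then $S=\partial Y$, the inward derivative vanishes, and the Hessian on $Y$ is singular. These are again two equations.

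In cases (a) and (b), for $x$ near $e$, the function $\tilde F(x,\cdot)$ has a unique minimizer $y(x)$ in a fixed small compact neighborhood of $y$. In case (b) this follows from strict convexity in a half-space chart. The map $y(\cdot)$ is continuous. By Danskin's theorem [6], the value $f(x)=\tilde F(x,y(x))$ is $C^1$, with $\nabla f(x)=\nabla_x\tilde F(x,y(x))$. In case (a), $f$ is smooth by the implicit function theorem.

*Conditions $(R_1)$ and $(R_2)$.* A point $e$ has two unknown coordinates, and $\ell$ distinct minimizers impose $\ell-1$ equalities between values. By (T), almost surely every tie has at most three minimizers, none of type (c). Since $\mathcal M$ has closed graph, this gives the local description in $(R_1)$.

The gradients $\nabla_x\tilde F(e,y_j)$ are jet coordinates not used so far. Each of the following events therefore involves at least three independent equations, and is excluded:

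- $\ell=2$ and $\nabla(f_1-f_2)=0$;
- $\ell=3$ and the gradients of $f_2-f_1$ and $f_3-f_1$ are dependent;
- $\ell=3$ and a partial derivative of some $f_j-f_l$ vanishes.

A tangential tie already imposes two equations, so both its minimizers are of type (a). If $\partial_{x_i}(f_1-f_2)$ vanishes there, then $\partial_{x_i}^2(f_1-f_2)=0$ would be a third independent equation. Indeed, it contains the unused coordinate $\partial_{x_i}^2\tilde F(e,y_1)$ with coefficient one. Hence all tangencies are quadratic, and so isolated. This proves $(R_1)$ and $(R_2)$.

*Condition $(R_3)$.* A cycle of $m$ simple ties has $m$ unknown vertices and imposes $m$ equations, at distinct points. Its multiplier is a product of ratios of nonzero partial derivatives, one ratio for each tie. Requiring it to be $\pm1$ adds an independent equation, so (T) applies.

*Condition $(R_4)$.* Two defects in one component lie in a finite connected subgraph. Suppose it has $n$ vertices, $m$ edges, $b$ endpoints of $V$ and $s$ singular ties. There are $n-b$ unknowns. There are at least $m+s$ independent equations, because distinct edges are distinct points of the square.

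The cycle rank $m-n+1$ is at least one if the subgraph has a cycle, and at least two if it has two distinct cycles. Thus
$$(m+s)-(n-b)=(m-n+1)+b+s-1\ge1.$$
By (T), each of the countably many types of such subgraphs is almost surely absent. □

We finally allow any number of leaders and any dimensions, at the price of a weaker topology. The perturbation used below lets the leaders run a jointly controlled lottery, in the sense of [2], over small linear changes of the follower's objective. We first show that such changes make the response almost unique on average, uniformly in the objective.

**Lemma 4.2.** *For every $\eta>0$ there are a finite set $\Xi\subset\mathbb R^d$ and $\tau>0$ with the following property. Let $S\subset Y$ be nonempty and compact, let $f\in C(S)$, and let $A(\xi)$ be the set of points at which $f+\langle\xi,\cdot\rangle$ is within $\tau$ of its minimum on $S$. Then*
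$$\frac1{|\Xi|}\sum_{\xi\in\Xi}\operatorname{diam}A(\xi)\le\eta.$$

**Proof.** Take $\Xi=\{1/q,2/q,\dots,1\}^d$ and $\tau=q^{-2}$. If $y\in A(\xi)$ and $y'\in A(\xi+e_j/q)$, adding the two inequalities of approximate optimality gives $y_j'\le y_j+2/q$.

Along a line of $\Xi$ in direction $e_j$, the widths of the sets $A(\xi)$ in coordinate $j$ therefore sum to at most $\operatorname{diam}Y+2$. The mean diameter is at most $d(\operatorname{diam}Y+2)/q$, which is at most $\eta$ for large $q$. □

Let $\mathcal F_0=C(H\times Y)$. For $0<\alpha<1$, let $\mathcal F_\alpha$ be the little Hölder space, defined as the closure of the Lipschitz functions in $C^{0,\alpha}(H\times Y)$.

**Theorem 4.3.** *In the setting of Section 2, let $k\ge2$ be arbitrary and let $K$ be Lipschitz for the Hausdorff distance. For every $\alpha\in[0,1)$, the objectives with the equilibrium property form a dense $G_\delta$ subset of $\mathcal F_\alpha$.*

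*For each of these objectives and all continuous $L_1,\dots,L_k$, the CF game has mixed pessimistic $\eta$-equilibria for every $\eta>0$, and a mixed pessimistic viscosity solution.*

**Proof.** By Proposition 2.4 and Baire's theorem, it suffices to fix Lipschitz $F$ and $L$, and to approximate $F$ in $\mathcal F_\alpha$ by objectives for which $\inf R$ is as small as we wish. Normalize $0\le L_i\le1$, and let $\Lambda$ be a Lipschitz constant for $F$, $K$ and the $L_i$. Fix $\eta\in(0,1)$ and take $\Xi,\tau$ from Lemma 4.2.

Choose a $1$-periodic Lipschitz map $\omega:\mathbb R\to\mathbb R^d$ that, in each period, equals each $\xi\in\Xi$ on a designated interval of length $(1-\eta)/|\Xi|$.

For small $s>0$, let $E_i$ be a maximal subset of $H_i$ whose points are at mutual distance at least $s$. Put
$$\phi_i(x_i)=\frac2s\operatorname{dist}(x_i,E_i).$$
For each $p_i\in E_i$, choose a segment in $H_i$ of length $s/2$ starting at $p_i$, and let $\lambda_{p_i}$ be the uniform probability on it. On this segment $p_i$ is a nearest point of $E_i$. So $\phi_i$ is uniformly distributed on $[0,1]$ under $\lambda_{p_i}$.

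For a constant $B$ to be chosen independently of $s$, define
$$F_s(x,y)=F(x,y)+Bs\,\Big\langle\omega\Big(\sum_i\phi_i(x_i)\Big),y\Big\rangle.$$
The perturbation has supremum $O(s)$ and Lipschitz constant $O(1)$. Its norm in $\mathcal F_\alpha$ is therefore $O(s^{1-\alpha})$. From now on, $P_i$, $O_i$ and $R$ refer to $F_s$.

For $p\in\prod_iE_i$, let $A_p(\xi)$ be the sets of Lemma 4.2 for $S=K(p)$ and $f=F(p,\cdot)/(Bs)$. Choose $y(p,\xi)\in A_p(\xi)$, and define a finite game by
$$c_i(p)=\frac1{|\Xi|}\sum_{\xi\in\Xi}L_i(p,y(p,\xi)).$$

Suppose that $|x_i-p_i|\le s$ for all $i$ and that $\omega(\sum_i\phi_i(x_i))=\xi\in\Xi$. By the Lipschitz assumptions, each minimizer of $F_s(x,\cdot)$ on $K(x)$ is within $Cs$ of a point of $K(p)$ at which $f+\langle\xi,\cdot\rangle$ exceeds its minimum by at most $C/B+Cs$. Here $C$ depends only on $\Lambda$, $k$ and $\Xi$.

Take $B=2C/\tau$ and $s$ small. That point then belongs to $A_p(\xi)$. Hence both $P_i(x)$ and $O_i(x)$ differ from $L_i(p,y(p,\xi))$ by at most $\Lambda\operatorname{diam}A_p(\xi)+O(s)$.

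Now fix $i$ and $x_i$ with $|x_i-p_i|\le s$, and draw the other coordinates independently from the measures $\lambda_{p_j}$. Since $k\ge2$, the sum $\sum_j\phi_j(x_j)$ is uniform modulo $1$, whatever $x_i$ is. By Lemma 4.2, the expected values of both $P_i$ and $O_i$ differ from $c_i(p)$ by at most
$$\zeta=(\Lambda+1)\eta+O(s).$$

Let $\sigma$ be a Nash equilibrium of the finite game, and put $\mu_i=\sum_{p_i}\sigma_i(p_i)\lambda_{p_i}$. Then $P_i(\mu)\le c_i(\sigma)+\zeta$. Every $x_i\in H_i$ is within $s$ of some $p_i\in E_i$, so
$$O_i(x_i,\mu_{-i})\ge c_i(p_i,\sigma_{-i})-\zeta\ge c_i(\sigma)-\zeta.$$
Thus $R(\mu)\le2\zeta$. Choosing first $\eta$ and then $s$ small completes the proof. □
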